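# A Short Proof of the Average Performance Bound for Thresholding

Claude

*Autonomous unpublished manuscript*

***Abstract*— This note gives a short, self-contained proof of the bound of Schnass and Vandergheynst on the probability that thresholding misses an atom of a sparse signal with random signs. The proof applies Markov's inequality once, to a sum of hyperbolic cosines, and uses no large deviation theorem. The same lines cover single atoms and the full support, Rademacher and Steinhaus signs, and real and complex dictionaries, with better constants than the original. An example shows that the exponent is optimal for Rademacher signs, and the bound for *sensing dictionaries* follows as an application.**

## I. Introduction

Thresholding is the cheapest way to look for a sparse representation of a signal in a dictionary $\mathbf{\Phi}=(\varphi_1,\dots,\varphi_K)$: it keeps the $S$ atoms most correlated with the signal. For redundant dictionaries in dimension $d$, worst case guarantees based on coherence stop at $S\approx\sqrt d$. Schnass and Vandergheynst showed that random signs remove this barrier. Their result is expressed through the 2-Babel function

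$$\mu_2(S)=\max_{|J|=S}\ \max_{k\notin J}\Big(\sum_{j\in J}|\langle\varphi_j,\varphi_k\rangle|^2\Big)^{\frac12}.$$

**Theorem 1** ([6], Theorem 2)**.** *Let $y=\sum_{j\in\Lambda}x_j\varphi_j$ be a combination of $S$ out of $K$ unit norm atoms, whose coefficients have fixed magnitudes and independent random signs. Then thresholding misses a given atom $\varphi_i$, $i\in\Lambda$, with probability less than*

$$2(K-S+1)\exp\Big(-\frac{|x_i|^2}{\|x\|_\infty^2}\,\frac{c}{8\mu_2^2(S)}\Big),$$

*and misses at least one atom of the support with probability less than*

$$2K\exp\Big(-\frac{|x_{\min}|^2}{\|x\|_\infty^2}\,\frac{c}{8\mu_2^2(S)}\Big).$$

*Here $|x_{\min}|=\min_{j\in\Lambda}|x_j|$, while $c=1$ for signs uniform on the unit circle (Steinhaus) and $c=1/16$ for signs uniform on $\{-1,1\}$ (Rademacher).*

The proof in [6] places a threshold between the correlations inside and outside the support. It estimates the two sides separately, first for one atom and then for all of them. The shortest later version we know is in the proof of [5, Theorem 10], where Ruetz and Schnass merge the two sides and apply Hoeffding's inequality [2] to each atom. That version treats the full support, for real dictionaries and Rademacher signs.

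Both proofs leave the probabilistic work to a quoted tail inequality, and Theorem 1 needs such an inequality for complex sums and both kinds of signs. One way to obtain it is to prove Khintchine moment bounds for each distribution and convert them into tail bounds, see [3] and [1, Chapter 8]. Another is Pinelis' inequality for vector valued martingales [4, Theorem 3.5], which rests on a differential inequality for the hyperbolic cosine of the norm.

In the following we bound the failure probability directly, without passing through a tail inequality. The ingredients are borrowed. The hyperbolic cosine of a norm comes from Pinelis [4], and summing hyperbolic cosines to control many signed sums at once goes back to Spencer [8]. Discarding odd powers by symmetry is the classical first step in the proof of Khintchine's inequality. Our observation is that, once these are combined, almost nothing remains to be computed.

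## II. Theoretical Analysis

We first fix the algorithm and the signal model. Ties may be broken in any way.

| Thresholding |
|---|
| select: a set $\hat\Lambda$ of $S$ indices $k$ for which $\lvert\langle y,\varphi_k\rangle\rvert$ is largest |
| output: the orthogonal projection of $y$ onto the span of the selected atoms |

**Signal Model:** The atoms are unit vectors in $\mathbb R^d$ or $\mathbb C^d$, and the inner product is linear in its first argument. The signal is

$$y=\sum_{j\in\Lambda}x_j\varphi_j,\qquad x_j=\varepsilon_j|x_j|,\qquad |\Lambda|=S.$$

The support $\Lambda$ and the magnitudes $|x_j|>0$ are fixed, and we set $x_k=0$ for $k$ in the complement $\overline\Lambda$. The signs $\varepsilon_j$ are independent, of modulus one and *symmetric*, meaning that $\varepsilon_j$ and $-\varepsilon_j$ have the same distribution. Rademacher and Steinhaus sequences are special cases.

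We assume $S<K$ and $\mu_2(S)>0$, so that the bounds are defined. Otherwise every atom is selected or the dictionary is orthonormal, and thresholding cannot fail.

**Theorem 2.** *For a nonempty set $I\subseteq\Lambda$, let $F_I$ be the event that thresholding misses some atom $\varphi_i$ with $i\in I$. Under the above signal model,*

$$\mathbb P(F_I)<(K-S+|I|)\exp\Big(-\frac{\min_{i\in I}|x_i|^2}{\|x\|_\infty^2}\,\frac{1}{8\mu_2^2(S)}\Big).$$

The choices $I=\{i\}$ and $I=\Lambda$ give the two parts of Theorem 1, without the factor 2 and with $c=1$ for both kinds of signs. The proof needs one expectation.

**Lemma 3.** *For complex numbers $\alpha_j$ and signs as above, the finite sum $Z=\sum_j\varepsilon_j\alpha_j$ satisfies*

$$\mathbb E\cosh|Z|\le\prod_j\cosh|\alpha_j|\le e^{\|\alpha\|_2^2/2}.$$

*Proof:* Multiply out $|Z|^{2n}=Z^n\overline Z^{\,n}$ by choosing one index from each of the $2n$ factors. There are $(2n)!/\prod_j m_j!$ terms in which each index $j$ is chosen $m_j$ times, and they all have modulus $\prod_j|\alpha_j|^{m_j}$. If some $m_j$ is odd they have mean zero, because replacing $\varepsilon_j$ by $-\varepsilon_j$ negates them. Hence

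$$\mathbb E\cosh|Z|=\sum_{n\ge0}\frac{\mathbb E|Z|^{2n}}{(2n)!}\le\sum_{\text{all }m_j\text{ even}}\ \prod_j\frac{|\alpha_j|^{m_j}}{m_j!}=\prod_j\cosh|\alpha_j|.$$

Finally $\cosh t\le e^{t^2/2}$, since $(2n)!\ge2^n n!$. □

*Proof:* [Theorem 2] Put $b=\min_{i\in I}|x_i|$, $\sigma=\|x\|_\infty\,\mu_2(S)$ and $\lambda=b/(2\sigma^2)$. Define

$$z_k=\langle y,\varphi_k\rangle-x_k=\sum_{j\in\Lambda\setminus\{k\}}\varepsilon_j|x_j|\langle\varphi_j,\varphi_k\rangle,\qquad W=\sum_{k\in I\cup\overline\Lambda}\cosh(\lambda|z_k|).\tag{1}$$

As $S<K$, the set $\Lambda\setminus\{k\}$ lies in a set of $S$ indices not containing $k$. So the coefficients of the signs in $z_k$ have Euclidean norm at most $\sigma$, and Lemma 3 gives

$$\mathbb E\,W\le(K-S+|I|)\,e^{\lambda^2\sigma^2/2}.$$

If an index $i\in I$ is missed, some $k\in\overline\Lambda$ is selected instead. Then $|x_i+z_i|\le|z_k|$, and therefore $|z_i|+|z_k|\ge b$. Since $\cosh$ is convex and increasing on $[0,\infty)$, on $F_I$ we have

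$$W\ge\cosh(\lambda|z_i|)+\cosh(\lambda|z_k|)\ge2\cosh(\lambda b/2).$$

Markov's inequality now yields

$$\mathbb P(F_I)\le\frac{\mathbb E\,W}{2\cosh(\lambda b/2)}<(K-S+|I|)\,e^{\lambda^2\sigma^2/2-\lambda b/2}=(K-S+|I|)\,e^{-b^2/(8\sigma^2)}.\qquad\square$$

Compared with the earlier proofs, the saving comes from two places. First, the factor $(2n)!$ in the number of terms cancels the denominator in the series of $\cosh$, so the series factorises. No Khintchine constant has to be found and no martingale or differential inequality appears. Complex atoms and Steinhaus signs thus cost no more than the real Rademacher case, which was already elementary.

Second, the single variable $W$ takes over the roles of the threshold, the individual tail estimates and the union bounds. Every failure involves two of its terms, which is why the factor 2 disappears. The value $c=1$ for Rademacher signs is a by-product that could also be obtained by inserting [4, Theorem 3.5] into the original proof.

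## III. Illustrations

Neither of the following two subsections is needed for the proof above.

### A. An Example with Rademacher Signs

We show that for Rademacher signs the first bound of Theorem 1 is false for every $c>1$. Let $0<s<1/2$ and $n\ge2$, and let $e_1,\dots,e_{n+2}$ be the standard basis of $\mathbb R^{n+2}$. Take the $K=n+2$ unit norm atoms

$$\varphi_j=e_j\quad(1\le j\le n),\qquad\varphi_\pm=\frac{s}{\sqrt n}\sum_{j=1}^ne_j+\sqrt{\tfrac12-s^2}\;e_{n+1}\pm\sqrt{\tfrac12}\;e_{n+2}.$$

Let the support consist of all atoms except $\varphi_-$, with coefficients of magnitude one. Then $K-S+1=2$. Since $\langle\varphi_+,\varphi_-\rangle=0$ and $\langle\varphi_j,\varphi_\pm\rangle=s/\sqrt n$, we have $\mu_2(S)=s$. With $G_n=-\varepsilon_+n^{-1/2}\sum_{j=1}^n\varepsilon_j$ the correlations satisfy

$$|\langle y,\varphi_+\rangle|=|1-sG_n|,\qquad|\langle y,\varphi_-\rangle|=|sG_n|,\qquad|\langle y,\varphi_j\rangle|\ge1-s>\tfrac12.$$

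If $1/2<sG_n<1$, then $\varphi_+$ is the only atom with correlation at most $1/2$, so it is missed. By the central limit theorem the probability of this event converges, as $n\to\infty$, to

$$\frac1{\sqrt{2\pi}}\int_{1/(2s)}^{1/s}e^{-t^2/2}\,dt\ \ge\ \frac1{\sqrt{2\pi}}\exp\Big(-\frac12\Big(\frac1{2s}+1\Big)^2\Big).$$

For any fixed $c>1$ and small enough $s$, this exceeds the would-be bound $4e^{-c/(8s^2)}$.

### B. An Application

A sensing dictionary [7] is a family $\mathbf\Psi=(\psi_1,\dots,\psi_K)$ with $\langle\varphi_k,\psi_k\rangle=1$ for all $k$. Thresholding with $\mathbf\Psi$ ranks the indices by $|\langle y,\psi_k\rangle|$, and the relevant quantity becomes

$$\tilde\mu_2(S)=\max_{|J|=S}\ \max_{k\notin J}\Big(\sum_{j\in J}|\langle\varphi_j,\psi_k\rangle|^2\Big)^{\frac12}.$$

The case $I=\Lambda$ of the next statement contains [6, Theorem 4].

**Theorem 4.** *Under the signal model of Section II, if $\tilde\mu_2(S)>0$, then thresholding with $\mathbf\Psi$ satisfies, for every nonempty $I\subseteq\Lambda$,*

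$$\mathbb P(F_I)<(K-S+|I|)\exp\Big(-\frac{\min_{i\in I}|x_i|^2}{\|x\|_\infty^2}\,\frac{1}{8\tilde\mu_2^2(S)}\Big).$$

*Proof:* Because $\langle\varphi_k,\psi_k\rangle=1$, we can replace $z_k$ in (1) by

$$\langle y,\psi_k\rangle-x_k=\sum_{j\in\Lambda\setminus\{k\}}\varepsilon_j|x_j|\langle\varphi_j,\psi_k\rangle.$$

The coefficients of this sum have norm at most $\sigma=\|x\|_\infty\,\tilde\mu_2(S)$. With this $\sigma$ the rest of the proof of Theorem 2 is unchanged. □
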